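# Measure-Theoretic Associative Memory with Finite Documents: A Critical Length and Exact Minimax Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawata and Suzuki (2026) study Transformers that recall one of $I$ documents from a context and predict a Lipschitz functional of its token distribution. Their documents are infinitely long, and the minimax excess risk from $n$ contexts is $\rho_n=\exp\{-\Theta((\log n)^{\alpha/(\alpha+1)})\}$. We determine how far this rate can be improved when each document has $m$ tokens, with matching constants in all exponents.

Below an explicit critical length, which exceeds every power of $\log n$, the rate is polynomial in $n$. Above it, every estimator is sub-polynomial. In a window above the critical length, the two settings of Kawata and Suzuki separate: a known product law of documents gives a rate faster than $\rho_n$, while an unknown law gives a slower one. In the latter case the documents that the query does not select become useful, and we determine the exact gain for every $I$.

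## 1 Introduction

Attention lets a Transformer extract the part of a context that matches a query (Vaswani et al., 2017; Ramsauer et al., 2021). Treating the context as a probability measure makes this operation meaningful at any length (Furuya et al., 2025).

Kawata and Suzuki (2026) turned this view into a statistical problem. A context is a mixture of $I$ tagged documents, a query selects one, and the label is a Lipschitz functional of its token density. For Mercer eigenvalues $\exp(-cj^\alpha)$, they proved upper and lower bounds of the form $\exp\{-\Theta((\log n)^{\alpha/(\alpha+1)})\}$. The upper bound allows a general law of densities, which we call the *design*. The lower bound uses a fixed product design and starts by removing the unqueried documents.

Both bounds assume that each density is observed exactly. The authors write down the model with finitely many tokens and use it in their experiment, but do not analyze it. This leaves a question.

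> **Q.** *At which document lengths is the sub-polynomial rate unavoidable, and is it still optimal to discard what the query does not recall?*

**Recall from finite documents (informal).** With $m$ tokens, the best predictor is the posterior mean of the label. We measure the excess test loss over this predictor. It is the part of the loss that training can remove, and at $m=\infty$ it is the risk of Kawata and Suzuki.

Let $\rho_n$ be the rate at infinite length. Write $m=\rho_n^{-t}$ and $\log(nI)=\rho_n^{-\iota}$, so that polynomially many documents give $\iota=0$. Table 1 gives the answer. The constant $t_c\in(0,1)$ and the function $E_2$ are defined in Section 4.

| Length | Unknown design | Known product design |
|---|---|---|
| $0\le t<t_c$ | $n^{-1+(t/t_c)^{1+1/\alpha}}$ | $n^{-1+(t/t_c)^{1+1/\alpha}}$ |
| $t_c<t<1$ | $\rho_n^{\min\{1,\,2t,\,t+\iota\}}$ | $\rho_n^{E_2(t)}$, with $E_2(t)>1$ |
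| $1\le t\le\infty$ | $\rho_n$ | $\rho_n$ |

*Table 1: Minimax excess risk, up to $o(1)$ in each exponent.*

**Contributions.**

1. **A critical length.** The sub-polynomial barrier appears when a document can distinguish about $n$ densities. Below that length we find the exact polynomial exponent. Polylogarithmic lengths give $n^{-1+o(1)}$.
2. **A stronger lower bound.** For an unknown design and polynomial $I$, infinite length is not the worst case. The risk rises to $\rho_n^{t_c+o(1)}$ just above the critical length and then falls back to $\rho_n$.
3. **The value of unqueried documents.** They can reduce the additional error from $1/m$ to $1/m^2$, but no further. Any gain in the exponent requires $\log I\ge m^{\Omega(1)}$.

Section 2 discusses earlier work, Section 3 defines the problem, and Section 4 states the results. Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

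**Regression with Infinite-Dimensional Inputs.** Sub-polynomial rates for exactly observed inputs appear in Mas (2012) and Meister (2016), with related entropy bounds in Lanthaler (2024). Adcock et al. (2025) find the order of the log-risk for exponential spectra. Liu (2026) gives sharp rates for polynomial spectra. Our endpoint $m=\infty$ rests on a classical entropy count (Kolmogorov and Tikhomirov, 1959), and we claim no novelty for it.

**Finite Contexts.** Two-stage distribution regression measures error against a functional of the unobserved distribution, so finite samples contribute an extra error term (Póczos et al., 2013; Szabó et al., 2016). Furuya et al. (2026) study generalization across context lengths. Our risk is the *Bayes gap* of Wakayama and Suzuki (2025), who prove polynomial upper bounds assuming that the Bayes predictor is Hölder. We impose no regularity on that predictor. To our knowledge, the transition in Table 1 and its exponents are new.

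**Mixtures and Empirical Bayes.** Regret against a posterior mean is the standard criterion in empirical Bayes (Jiang and Zhang, 2009; Kang et al., 2026). Our proofs borrow several ideas.

- Bounding the entropy of mixtures by Taylor expansion comes from Ghosal and van der Vaart (2001) and Jiang and Zhang (2009).
- Selecting Taylor terms in infinitely many variables follows Cohen et al. (2011).
- Tian et al. (2017) and Vinayak et al. (2019) found the scales $1/m$ and $1/\sqrt{m\log N}$ for learning a population of $N$ coins from $m$ tosses each. The squares of these scales govern our dependence on $I$.
- Our deconvolution step uses smoothing as in Caillerie et al. (2011), and our lower bounds use the hypercube method of Assouad (1983).

## 3 Problem Setting

**Notations.** Limits are taken as $n\to\infty$. The length $m\in\mathbb N\cup\{\infty\}$, the number of documents $I$ and the key dimension may depend on $n$. All other model parameters are fixed. We put $L=\log n$, and $\tilde O$ hides powers of $L$. We write $\mathcal P(\Theta)$ for the probability measures on $\Theta$.

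**The Regression Problem.** Let $\mathcal X_0=[0,1]^{d_2}$. The densities $(p_\theta)_{\theta\in\Theta}$ and the target class $\mathcal F$ are specified in Section 3.1.

**Definition 1.** Fix a design $\pi\in\mathcal P(\Theta)$ and a target $F\in\mathcal F$.

1. *Documents.* Draw $\theta^{(1)},\dots,\theta^{(I)}$ independently from $\pi$. Document $X^{(i)}$ consists of $m$ independent tokens with density $p_{\theta^{(i)}}$, and $\hat\mu^{(i)}$ is their empirical measure. If $m=\infty$, put $X^{(i)}=\theta^{(i)}$ and $\hat\mu^{(i)}=p_{\theta^{(i)}}\,dz$.
2. *Context and query.* Independently, draw an index $i^*$ and unit keys $v^{(1)},\dots,v^{(I)}$ from any known law under which the pairwise inner products are at most $1/2$. Set
$$\nu=\frac1I\sum_{i=1}^I\delta_{v^{(i)}}\otimes\hat\mu^{(i)},\qquad x_{\rm q}=(v^{(i^*)},0).$$
3. *Label.* Set $y=F(\theta^{(i^*)})+\xi$, with independent $\xi\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

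The condition on the keys includes the nonpositive inner products of Kawata and Suzuki.

**Statistical Estimation Problem.** Write $(\theta,X)$ for the queried parameter and document. Then
$$\mathbb E[y\mid\nu,x_{\rm q}]=g_{\pi,F}(X),\qquad g_{\pi,F}(X):=\mathbb E_\pi[F(\theta)\mid X].$$
An estimator $\hat F$ is built from $n$ independent copies of $(\nu,x_{\rm q},y)$. Its excess risk on a fresh context is
$$R(\hat F;\pi,F)=\mathbb E\big(\hat F(\nu,x_{\rm q})-g_{\pi,F}(X)\big)^2 .$$

### 3.1 Assumptions and technical settings

Fix $\alpha,a,b>0$, and put $s_j=e^{-aj^\alpha}$ and $w_j=e^{-bj^\alpha}$.

**Assumption 1 (Smooth densities).** The functions $e_1,e_2,\dots$ are continuous and orthonormal in $L^2(\mathcal X_0)$, with $\int e_j=0$ and $\|e_j\|_\infty\le B$. We set
$$p_\theta=1+\sum_j\theta_je_j,\qquad \Theta=\Big\{\theta\in\ell^2:\ \sum_j\theta_j^2/s_j^2\le1,\ \ p_\theta\ge\tfrac12\Big\}.$$

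**Assumption 2 (Lipschitz targets).** The class $\mathcal F$ consists of all $F:\ell^2\to[-1,1]$ that are 1-Lipschitz for $\|\theta\|_w=(\sum_jw_j^2\theta_j^2)^{1/2}$.

By McShane extension and clipping, it suffices to define such an $F$ on a subset. In the notation of Kawata and Suzuki, $a=c\gamma_{\rm b}/2$ and $b=-c\gamma_{\rm f}/2$. We work in their case (ii), where the query only selects a document. The bound $p_\theta\ge1/2$ is an additional assumption.

**Setting 1 (Unknown design).** Define
$$R_1=\inf_{\hat F}\ \sup_{\pi\in\mathcal P(\Theta),\,F\in\mathcal F}R(\hat F;\pi,F).$$

**Setting 2 (Known product design).** Let $r_j=c_0s_j/j$, where $c_0\in(0,1)$ is small enough that $\Theta_0=\prod_j[-r_j,r_j]\subset\Theta$. Let $U$ be the product of the uniform laws on these intervals. Define
$$R_2=\inf_{\hat F}\ \sup_{F\in\mathcal F}R(\hat F;U,F).$$

These are counterparts of their Probability Setting and Structured Setting. Clearly $R_2\le R_1$.

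### 3.2 Student model

A *recall Transformer* applies a ReLU network to every token and to the query, then one softmax attention layer
$$\mathrm{Attn}(\nu,x)=\frac{\int e^{\langle W_Qx,W_Kx'\rangle}\,W_Vx'\,d\nu(x')}{\int e^{\langle W_Qx,W_Kx'\rangle}\,d\nu(x')},$$
and then a second ReLU network. This is the architecture constructed by Kawata and Suzuki, here without constraints on its size. Our lower bounds apply to all estimators.

## 4 Main Results

Define
$$\ell=(a+b)^{\frac1{\alpha+1}}\big((1+\tfrac1\alpha)\log n\big)^{\frac\alpha{\alpha+1}},\qquad \rho_n=e^{-2\ell},\qquad q=\frac a{a+b},\qquad t_c=q^{\frac1{\alpha+1}} .$$
We assume that the limits
$$t=\lim\frac{\log m}{2\ell},\qquad \iota=\lim\frac{\log\log(nI)}{2\ell}$$
exist in $[0,\infty]$. The results also hold along subsequences, so this loses no generality.

Put $\tau=(t/t_c)^{1+1/\alpha}$ and $E_1=\min\{1,2t,t+\iota\}$. For $t\ge1$, put $E_2=1$. For $t_c<t<1$, let $E_2$ be the unique root $u\in(1,t/q)$ of
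$$u^{1+1/\alpha}-(1-q)^{-1/\alpha}(u-t)^{1+1/\alpha}=1 .$$

### 4.1 Estimation error

**Theorem 1 (Upper bounds).** *For $k=1,2$,*
$$R_k\le\begin{cases}n^{-1+\tau+o(1)}&\text{if }t<t_c,\\ \rho_n^{E_k+o(1)}&\text{if }t>t_c.\end{cases}$$
*The second bound on $R_1$ also holds at $t=t_c$. All these bounds are attained by estimators whose output is a recall Transformer.*

**Informal interpretation: distinguishable densities.** A document reveals each coefficient to accuracy $m^{-1/2}$. It can therefore distinguish about $\prod_j\max\{1,s_j\sqrt m\}=n^{\tau+o(1)}$ densities. We show that this number is also the effective dimension of the set of all posterior means, even when the design is unknown. It reaches $n$ at the critical length
$$m_c=\rho_n^{-t_c}=\exp\Big\{2a^{\frac1{\alpha+1}}\big((1+\tfrac1\alpha)\log n\big)^{\frac\alpha{\alpha+1}}\Big\}.$$
The polynomial bound uses only that $F$ is bounded. It concerns the excess risk, and does not say that shortening documents lowers the total test loss.

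### 4.2 Minimax optimality (the lower bound)

**Theorem 2 (Matching lower bounds).** *For $k=1,2$,*
$$R_k\ge\begin{cases}n^{-1+\tau+o(1)}&\text{if }t<t_c,\\ \rho_n^{E_k+o(1)}&\text{if }t>t_c.\end{cases}$$

For example, let $\alpha=1$, $a=b$ and $I\le n^{O(1)}$. For $t<1/\sqrt2$, both risks are $n^{-1+2t^2+o(1)}$. For $1/\sqrt2<t<1$,
$$R_1=\rho_n^{t+o(1)},\qquad R_2=\rho_n^{2t-\sqrt{2t^2-1}+o(1)} .$$

**Corollary 3 (The best length-independent guarantee).**
$$\sup_{1\le m\le\infty}R_1=\rho_n^{\min\{1,\,2t_c,\,t_c+\iota\}+o(1)} .$$

Thus the order $(\log n)^{\alpha/(\alpha+1)}$ found by Kawata and Suzuki can be guaranteed at every length. For polynomial $I$, its constant must shrink by exactly the factor $t_c$. If $t_c<1/2$, no number of documents restores the infinite-length constant.

**When recall alone is suboptimal.** An estimator that discards all unqueried documents faces the problem with $I=1$. For $t_c<t<1$, its worst-case risk in Setting 1 is at least $\rho_n^{t+o(1)}$. It therefore misses the optimal exponent whenever $\iota>0$. Our estimator first learns the design from the unqueried training documents and then fits the labels.

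**Technical contribution: the lower bound.** Above $m_c$, a design can contain far more than $n$ recognizable classes of documents. Within each class we place the first coefficient on one of two interlacing grids. The two grids generate almost identical documents, but a Lipschitz target takes opposite signs on them. The Bayes predictor knows which grid each class uses. The learner has almost never seen a label from the test class and must guess.

## 5 Conclusion and Discussion

The sub-polynomial rate for measure-valued recall improves to a polynomial rate below $m_c$ and cannot do so above it. For $t_c<t<1$, the exponent depends on knowledge of the design and on the unqueried documents. Neither affects the exponent at infinite length.

Several questions remain. We do not determine the risk inside the transition $t=t_c$. Our estimators perform least squares over finite sets, and we bound neither their running time nor the size of the resulting networks. Densities that approach zero and query-dependent targets may have different exponents, although Theorem 2 remains a lower bound for those larger classes.

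## Appendix A. Preliminaries and Notational Remarks

Throughout, $n$ is large. Every power of $L$ is $\rho_n^{-o(1)}$, and $\rho_n=n^{-o(1)}$. The set $\Theta$ is compact in $\ell^2$.

For finite $m$, a document $x=(z_1,\dots,z_m)$ and a bounded measurable $f$, write
$$P_\theta(x)=\prod_{l=1}^mp_\theta(z_l),\qquad P_{\pi,f}=\int f(\theta)P_\theta\,d\pi(\theta),\qquad P_\pi=P_{\pi,1}.$$
Then $g_{\pi,f}=P_{\pi,f}/P_\pi$. An unmarked norm is the $L^2$ norm under the true design.

If $T\ge1$ and $aj^\alpha\ge2\log T$, then $Ts_j\le e^{-aj^\alpha/2}$. Hence, for every $\gamma>0$,
$$\sum_j\min\{1,Ts_j\}^\gamma\le C_\gamma(\log eT)^{1/\alpha}.\tag{1}$$
In particular, $\sum_j\min\{\varepsilon,2s_j\}=\tilde O(\varepsilon)$ for $1/n\le\varepsilon\le1$.

**Empirical coefficients.** Let $J=\lceil(L/a)^{1/\alpha}\rceil$. For $\theta\in\Theta$, the coordinates beyond $J$ have $\ell^2$ norm at most $1/n$. Put $\hat\theta_j=\int e_j\,d\hat\mu$ for $j\le J$, and $\hat\theta_j=0$ otherwise. A variance bound and Hoeffding's inequality give, uniformly in $\theta$,
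$$\mathbb E\|\hat\theta-\theta\|_w^2\le\frac Cm+\frac1{n^2},\qquad \mathbb P\Big(\max_{j\le J}|\hat\theta_j-\theta_j|>\delta_0\Big)\le\frac1{n^2},\qquad \delta_0:=B\sqrt{\frac{6L}m}.\tag{2}$$
For $m=\infty$, read $1/m=0$.

**Grids.** Given $\delta,\varepsilon\ge0$, not both zero, put $h_j=\max\{\delta,\varepsilon/w_j\}$. Let $(\varrho_j)$ be either $(s_j)$ or $(r_j)$. The *$(\delta,\varepsilon)$-grid* on $\prod_j[-\varrho_j,\varrho_j]$ divides the $j$th side into $N_j=\lceil2\varrho_j/h_j\rceil$ equal intervals. These have length at most $h_j$. Coordinate $j$ is *cut* if $N_j\ge2$, and then the length is at least $h_j/2$.

For $t',u\in[0,\infty]$, not both infinite, define
$$S(t',u)=(1+\tfrac1\alpha)\int_0^\infty\big(\min\{t'-qx^\alpha,\ u-x^\alpha\}\big)_+\,dx .$$
Direct integration gives
$$S(t',u)=\begin{cases}u^{1+1/\alpha},&u\le t',\\ u^{1+1/\alpha}-(1-q)^{-1/\alpha}(u-t')^{1+1/\alpha},&t'\le u\le t'/q,\\ (t'/t_c)^{1+1/\alpha},&u\ge t'/q.\end{cases}$$
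This function is continuous and strictly increasing in $u$ up to $t'/q$. Thus $S(t,\infty)=\tau$, and for $t>t_c$ the number $E_2$ is the unique solution of $S(t,E_2)=1$.

**Lemma 1 (Counting cells).** *Suppose $\ell^{-1}\log(1/\delta)\to t'$ and $\ell^{-1}\log(1/\varepsilon)\to u$, not both infinite. The cut coordinates are $1,\dots,J_0$, with $J_0=O(L^{1/(\alpha+1)})$. Moreover,*
$$\prod_jN_j=n^{S(t',u)+o(1)},\qquad \prod_j\min\{1,h_j/\varrho_j\}=n^{-S(t',u)+o(1)}.$$

*Proof.* The ratio $\varrho_j/h_j$ decreases in $j$, and so does
$$x_j:=\log(s_j/h_j)=\min\{\log(1/\delta)-aj^\alpha,\ \log(1/\varepsilon)-(a+b)j^\alpha\}.$$
We have $x_j>-\log2$ only for $j=O(\ell^{1/\alpha})=O(L^{1/(\alpha+1)})$. All other factors in the two products equal one. For the remaining $j$, both $\log N_j$ and $-\log\min\{1,h_j/\varrho_j\}$ equal $(x_j)_++O(\log L)$.

By monotonicity, $\sum_j(x_j)_+$ differs from the corresponding integral by $O(\ell)=o(L)$. Substitute $j=x(\ell/(a+b))^{1/\alpha}$ and use $\ell^{1+1/\alpha}(a+b)^{-1/\alpha}=(1+1/\alpha)L$. The integral becomes $(S(t',u)+o(1))L$. ∎

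In particular, $J_0\le\min\{J,L\}$.

For $\phi\in\Theta$ and $\Delta\in\ell^1$, expanding the product gives an absolutely convergent series
$$P_{\phi+\Delta}=\sum_k\Delta^k\psi_{\phi,k}$$
over finitely supported multi-indices $k$. Each $\psi_{\phi,k}(x)$ is continuous in $(\phi,x)$.

**Lemma 2 (Taylor coefficients).** *For every $\phi\in\Theta$, multi-index $k$ and integer $Q\ge1$,*
$$\|\psi_{\phi,k}\|_{L^1}\le(2em)^{|k|/2},\qquad \|\partial_{\phi_1}^QP_\phi\|_{L^1}\le(2emQ)^{Q/2}.$$

*Proof.* Let $\Delta$ be complex and finitely supported, and put $f=\sum_j\Delta_je_j$. Since $\int f=0$ and $p_\phi\ge1/2$, Cauchy–Schwarz gives
$$\|P_{\phi+\Delta}\|_{L^1}\le\Big(\int\frac{|p_\phi+f|^2}{p_\phi}\Big)^{m/2}\le(1+2\|\Delta\|_2^2)^{m/2}\le e^{m\|\Delta\|_2^2}.$$
Cauchy's formula on the circles $|\Delta_j|^2=k_j/(2m)$ yields
$$\|\psi_{\phi,k}\|_{L^1}\le\prod_{j:k_j>0}(2em/k_j)^{k_j/2}.$$
This implies the first bound. For the second, take $k=(Q,0,\dots)$ and use $Q!\le Q^Q$. ∎

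## Appendix B. Estimation Error Analysis (Upper Bound)

### B.1 Proof sketch

Each estimator is least squares over a finite set (Step 1). For short documents, and for the product design, the set comes from a low-dimensional approximation of the likelihoods (Step 2). For long documents it consists of plug-in predictors (Step 3). The unqueried documents allow us to correct these predictors (Step 4).

### B.2 Step 1: Least squares over a finite set

We include the proof of the following standard inequality.

**Lemma 3.** *Let $\mathcal G$ be a finite set of $[-1,1]$-valued functions of $X$. Let $\hat G$ minimize the empirical squared loss over $\mathcal G$, and put $g=g_{\pi,F}$. Then*
$$\mathbb E\|\hat G-g\|^2\le4\min_{G\in\mathcal G}\|G-g\|^2+\frac{16(1+\sigma^2)\log|\mathcal G|}n .$$

*Proof.* Given $X$, the variable $y-g(X)$ is centered and sub-Gaussian with variance proxy $1+\sigma^2$. Put $\lambda=1/(4+4\sigma^2)$ and $Z_G=(y-G)^2-(y-g)^2$. Then
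$$\mathbb Ee^{-\lambda Z_G}\le\mathbb Ee^{-\lambda(G-g)^2/2}\le e^{-\lambda\|G-g\|^2/4},$$
using $e^{-x}\le1-x/2$ on $[0,1]$. Summing over $\mathcal G$ gives
$$\mathbb E\exp\Big\{\frac{n\lambda}4\|\hat G-g\|^2-\lambda\sum_{i=1}^nZ_{\hat G,i}\Big\}\le|\mathcal G| .$$
Apply Jensen's inequality, and note that $\mathbb E\sum_iZ_{\hat G,i}\le n\|G-g\|^2$ for every $G\in\mathcal G$. ∎

### B.3 Step 2: The dimension of the set of posterior means

In this step $t<\infty$ and $\delta=1/(5\sqrt m)$.

**Lemma 4.** *There is a set $\mathcal K$ of $n^{o(1)}$ multi-indices such that*
$$\Big\|P_{\phi+\Delta}-\sum_{k\in\mathcal K}\Delta^k\psi_{\phi,k}\Big\|_{L^1}\le n^{-2}$$
*whenever $\phi\in\Theta$ and $|\Delta_j|\le\min\{\delta,2s_j\}$ for all $j$.*

*Proof.* Put $\beta_j=\min\{1/2,\,5\sqrt m\,s_j\}$. Since $\sqrt{2e}<5/2$, Lemma 2 gives $\|\Delta^k\psi_{\phi,k}\|_{L^1}\le\beta^k$. For each fixed $\gamma>0$, (1) gives
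$$\sum_k(\beta^k)^\gamma=\prod_j(1-\beta_j^\gamma)^{-1}\le\exp\{C'_\gamma(\log em)^{1/\alpha}\}=n^{o(1)},$$
because $\log m=O(\ell)$.

Take $\mathcal K=\{k:\beta^k\ge n^{-5}\}$. Then $|\mathcal K|\le n^{5\gamma+o(1)}$ for every $\gamma>0$, so $|\mathcal K|=n^{o(1)}$. Taking $\gamma=1/2$ shows that the omitted terms sum to at most $n^{-5/2+o(1)}$. ∎

**Lemma 5.** *Consider a family of pairs $(\pi,f)$ with $|f|\le1$. Suppose that all $P_\pi$ and $P_{\pi,f}$ lie within $L^1$ distance $n^{-2}$ of one $N$-dimensional linear space. Then there is a set $\mathcal G$ of posterior means, with $\log|\mathcal G|\le2N\log(1+4n^2)$, such that every pair satisfies*
$$\min_{G\in\mathcal G}\|G-g_{\pi,f}\|^2_{L^2(P_\pi)}\le16n^{-2}.$$

*Proof.* The ball of radius 2 in that space has an $n^{-2}$-net of size at most $(1+4n^2)^N$. Assign to $(\pi,f)$ two net points, within $2n^{-2}$ of $P_\pi$ and $P_{\pi,f}$ respectively. For each assignment that occurs, choose one representative $(\pi',f')$ and put $G=g_{\pi',f'}$ in $\mathcal G$. Then
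$$(G-g_{\pi,f})P_\pi=G(P_\pi-P_{\pi'})+(P_{\pi',f'}-P_{\pi,f}).$$
The right side has $L^1$ norm at most $8n^{-2}$, and $|G-g_{\pi,f}|\le2$. ∎

**Unknown design, $t<t_c$.** Use the $(\delta,0)$-grid on $\prod_j[-s_j,s_j]$. Choose a point $\phi\in\Theta$ in each cell that meets $\Theta$. By Lemmas 1 and 4, the span of the functions $\psi_{\phi,k}$, $k\in\mathcal K$, has dimension at most $n^{\tau+o(1)}$. Every $P_\theta$ is within $n^{-2}$ of this span. By integration, so is every $P_{\pi,f}$ with $|f|\le1$. Lemmas 3 and 5 give
$$R_1\le n^{-1+\tau+o(1)}.\tag{3}$$

**Product design, $t_c<t<1$.** Fix $0<u<E_2$, put $\varepsilon=e^{-u\ell}$, and use the $(\delta,\varepsilon)$-grid on $\Theta_0$. Let $A=\{j:\varepsilon/w_j\le\delta\}$, and let $H$ be its complement.

On a cell $C=C_A\times C_H$ with center $(\phi_A,\phi_H)$, define $\bar F(\theta)=F(\theta_A,\phi_H)$. By (1),
$$|F-\bar F|\le\sum_{j\in H}\min\{\varepsilon,2s_j\}=\tilde O(\varepsilon).$$
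Hence $|g_{U,F}-g_{U,\bar F}|=\tilde O(\varepsilon)$.

Apply Lemma 4 at the base point $(\phi_A,\theta_H)\in\Theta_0$, with $\Delta=(\theta_A-\phi_A,0)$. Since $U$ is a product measure, $\int_C\bar FP_\theta\,dU$ is within $U(C)n^{-2}$ in $L^1$ of
$$\sum_{k\in\mathcal K}\Big(\int_{C_A}F(\theta_A,\phi_H)\Delta^k\,dU_A\Big)\Big(\int_{C_H}\psi_{(\phi_A,\theta_H),k}\,dU_H\Big).$$
The first factor is a scalar, and the second does not depend on $F$. Summing over cells places every $P_{U,\bar F}$ within $n^{-2}$ of one space of dimension at most $n^{S(t,u)+o(1)}$. This includes $P_U$, by taking $F\equiv1$.

Lemmas 3 and 5 give $R_2\le\tilde O(\varepsilon^2)+n^{S(t,u)-1+o(1)}$. Since $S(t,u)<1$, the second term is negligible. Letting $u\uparrow E_2$ gives
$$R_2\le\rho_n^{E_2+o(1)}.\tag{4}$$

### B.4 Step 3: Plug-in predictors

Fix $0<u<1$ and put $\varepsilon=e^{-u\ell}$. The $(0,\varepsilon)$-grid on $\prod_j[-s_j,s_j]$ has $n^{u^{1+1/\alpha}+o(1)}$ cells. By (1), each has $\|\cdot\|_w$-diameter $\tilde O(\varepsilon)$.

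Round the values of $F\in\mathcal F$ at the cell centers to multiples of $\varepsilon$, and keep one target for each pattern that occurs. This gives a set $\mathcal F_\varepsilon\subset\mathcal F$ with
$$\log|\mathcal F_\varepsilon|\le n^{u^{1+1/\alpha}+o(1)}$$
that approximates every target uniformly on $\Theta$ within $\tilde O(\varepsilon)$.

Since $g_{\pi,F}$ is an orthogonal projection, (2) shows that the approximant $F'$ of $F$ satisfies
$$\|F'(\hat\theta)-g_{\pi,F}\|^2\le\mathbb E\big(F'(\hat\theta)-F(\theta)\big)^2\le\tilde O(\varepsilon^2)+C/m .$$
Apply Lemma 3 to $\{F'(\hat\theta):F'\in\mathcal F_\varepsilon\}$ and let $u\uparrow1$. For every $m\le\infty$,
$$R_1\le\rho_n^{1+o(1)}+C/m.\tag{5}$$

### B.5 Step 4: Learning from the unqueried documents

In this step $t<\infty$, so $m\le n$. Put
$$D=\min\{m,\log(nI)\}.$$
Let $W_2$ be the quadratic Wasserstein distance for the $\ell^2$ norm.

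By (2), there is $\eta=O(\sqrt{L/m})$ such that $\mathbb P(\|\hat\theta-\theta\|_w>\eta)\le n^{-2}$ for all $\theta$. For $F\in\mathcal F$, let $f(\theta,x)$ be $F(\theta)-F(\hat\theta(x))$ clipped to $[-\eta,\eta]$. Define the corrected predictor
$$\tilde g_{\pi',F}(x)=F(\hat\theta(x))+\mathbb E_{\pi'}[f(\theta,x)\mid X=x].$$

**Lemma 6 (Stability).** *For all $\pi,\pi'\in\mathcal P(\Theta)$ and $F\in\mathcal F$,*
$$\|\tilde g_{\pi',F}-g_{\pi,F}\|_{L^2(P_\pi)}\le C\sqrt L\,W_2(\pi,\pi')+2/n .$$

*Proof.* Clipping changes a value by at most 2, on an event of probability at most $n^{-2}$. Hence $\|\tilde g_{\pi,F}-g_{\pi,F}\|\le2/n$.

Let $\Gamma(d\theta,d\theta')$ be an optimal coupling of $\pi$ and $\pi'$. Define probability measures
$$d\Gamma_x=\frac{P_\theta(x)}{P_\pi(x)}\,d\Gamma,\qquad d\Gamma'_x=\frac{P_{\theta'}(x)}{P_{\pi'}(x)}\,d\Gamma .$$
Then
$$\tilde g_{\pi,F}(x)-\tilde g_{\pi',F}(x)=\int\big(f(\theta,x)-f(\theta',x)\big)\,d\Gamma_x+\int f(\theta',x)\,d(\Gamma_x-\Gamma'_x).$$
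The first term has $L^2(P_\pi)$ norm at most $W_2(\pi,\pi')$, because $f$ is 1-Lipschitz in $\theta$. The second has absolute value at most $2\eta\,d_H(\Gamma_x,\Gamma'_x)$, where $d_H$ is the $L^2$ distance between square roots of densities.

Nonzero vectors in a Hilbert space satisfy
$$\|V\|\,\Big\|\frac V{\|V\|}-\frac{V'}{\|V'\|}\Big\|\le2\|V-V'\|.$$
Apply this to $\sqrt{P_\theta(x)}$ and $\sqrt{P_{\theta'}(x)}$ in $L^2(\Gamma)$, square, and integrate over $x$:
$$\int d_H^2(\Gamma_x,\Gamma'_x)P_\pi(x)\,dx\le4\int d_H^2(P_\theta,P_{\theta'})\,d\Gamma\le2mW_2^2(\pi,\pi').$$
The last step uses $d_H^2(P_\theta,P_{\theta'})\le m\,d_H^2(p_\theta,p_{\theta'})\le m\|\theta-\theta'\|_2^2/2$. The claim follows from $\eta\sqrt m=O(\sqrt L)$. ∎

**Lemma 7 (Estimating the design).** *Suppose $D\ge L^{2+1/\alpha}$. There is an estimator $\hat\pi\in\mathcal P(\Theta)$, using only the unqueried training documents, such that*
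$$\sup_\pi\mathbb EW_2^2(\hat\pi,\pi)=\tilde O\big(1/(mD)\big).$$

*Proof.* The hypothesis forces $I\ge2$, so there are $n(I-1)\ge e^D/2$ such documents. Put $T=\lfloor\sqrt{mD}/(8BJ)\rfloor\ge1$. For $k\in\{-T,\dots,T\}^J$, let
$$f_k=\sum_{j\le J}k_je_j,\qquad \chi_\pi(k)=\int e^{\mathrm i\langle k,\theta\rangle}\,d\pi(\theta).$$
Then $|f_k|\le\sqrt{mD}/8$.

*Fourier coefficients.* Let $N\sim\mathrm{Poisson}(m/2)$. For an infinite sequence of tokens from $p_\theta$, independent of $N$,
$$\mathbb E\prod_{l\le N}\Big(1+\frac{2\mathrm if_k(z_l)}m\Big)=e^{\mathrm i\langle k,\theta\rangle}.$$
Each factor has modulus at most $e^{D/(32m)}\le e^{1/32}$. The observable statistic
$$Z_k=\sum_{N'=0}^m\mathbb P(N=N')\prod_{l\le N'}\Big(1+\frac{2\mathrm if_k(z_l)}m\Big)$$
therefore satisfies $|Z_k|\le e^{D/32}$. Its bias is at most
$$\mathbb E\big[e^{N/32}\mathbf 1_{N>m}\big]\le e^{-m/2}\,\mathbb Ee^{17N/32}\le e^{-m/7}.$$
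The average $\bar Z_k$ over the unqueried documents thus satisfies $\mathbb E|\bar Z_k-\chi_\pi(k)|\le3e^{-D/7}$.

Let $\hat\pi$ be a measurable minimizer of $\sum_k|\bar Z_k-\chi_{\pi'}(k)|$ over the compact set $\mathcal P(\Theta)$. There are at most $n^J=e^{o(D)}$ frequencies, so
$$\mathbb E\sum_k|\chi_{\hat\pi}(k)-\chi_\pi(k)|\le6n^Je^{-D/7}\le n^{-3}.\tag{6}$$

*Wasserstein distance.* Dropping the coordinates beyond $J$ moves each design by at most $1/n$. Regard the remaining coordinates as angles on the unit circle. They lie in $[-1,1]$, so arc length preserves their distances.

Jackson's kernel is a probability density on the circle that is a trigonometric polynomial of degree at most $T$ and has second moment $O(T^{-2})$. Convolving with its $J$-fold product moves each design by $O(\sqrt J/T)$ in $W_2$. The total variation distance between the two smoothed designs is at most the sum in (6). The torus has squared diameter at most $10J$. Hence
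$$\mathbb EW_2^2(\hat\pi,\pi)=O\big(n^{-2}+J/T^2+Jn^{-3}\big)=\tilde O\big(1/(mD)\big).\qquad∎$$

Suppose $D\ge L^{2+1/\alpha}$. The estimate $\hat\pi$ is independent of the queried documents and their labels. Condition on it, and apply Lemma 3 to the functions $\tilde g_{\hat\pi,F'}$, $F'\in\mathcal F_\varepsilon$, clipped to $[-1,1]$. The approximant $F'$ of $F$ satisfies $|g_{\pi,F'}-g_{\pi,F}|=\tilde O(\varepsilon)$. Using Lemmas 6 and 7 and letting $u\uparrow1$, we obtain
$$R_1\le\rho_n^{1+o(1)}+\tilde O\big(1/(mD)\big).\tag{7}$$
If $D<L^{2+1/\alpha}$, then (7) already follows from (5).

### B.6 Proof of Theorem 1

For $t<t_c$, use (3) and $R_2\le R_1$. For $t\ge1$, use (5). For $t_c\le t<1$, we have
$$\frac1{mD}=\rho_n^{t+\min\{t,\iota\}+o(1)},\tag{8}$$
so (7) gives the bound on $R_1$. The remaining bound on $R_2$ is (4).

It remains to realize the selected predictor $G$ as a recall Transformer. For finite $m$, every candidate above is a continuous symmetric function of the queried tokens, because $P_\theta(x)$ is jointly continuous and at least $2^{-m}$. By Stone–Weierstrass, $G$ is uniformly within $1/n$ of a polynomial in finitely many integrals $\int\varphi_r\,d\hat\mu$ of continuous functions. For $m=\infty$ we use only plug-in predictors, for which the same statement holds.

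Let the first network copy the key and approximate the functions $\varphi_r$. Use attention scores $\beta\langle v,v'\rangle$. The scores are constant within the queried document, and all other documents together receive weight at most $Ie^{-\beta/2}$. Let the second network approximate the polynomial. For large $\beta$ and sufficiently accurate networks, the output is uniformly within $2/n$ of $G$. This changes none of the exponents. ∎

## Appendix C. Minimax Lower Bound

### C.1 Proof sketch

We divide documents into classes that the tokens identify, and attach a hidden sign to each class (Step 1). For the product design, the classes are grid cells (Step 2). For an unknown design we can use a larger packing, and we can also hide the signs in the design itself (Step 3).

### C.2 Step 1: Reduction to guessing a sign

Let $\varepsilon\in(0,1]$, and let $\pi_{k,+},\pi_{k,-}\in\mathcal P(\Theta)$ for $k\le M$. For $\omega\in\{\pm1\}^M$, let $F_\omega\in\mathcal F$ and
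$$\pi_\omega=\frac1M\sum_{k=1}^M\pi_{k,\omega_k}.$$
We regard a document as generated by first drawing a uniform *class* $K$.

**Lemma 8.** *Suppose there are a function $f:\Theta\to[0,1]$ and a decoder $\hat K(X)$ such that, uniformly in $\omega$:*

- *(a) $F_\omega=\varepsilon\omega_kf$ holds $\pi_{k,\omega_k}$-almost surely, for every $k$;*
- *(b) with probability $1-o(1)$, both $f(\theta)=1$ and $\hat K(X)=K$.*

*Suppose also that one of the following holds:*

- *(c1) $\pi_{k,+}=\pi_{k,-}$ for all $k$, and $n\varepsilon^2=o(M)$;*
- *(c2) $n=o(M)$, and $(n+1)I\max_k\mathrm{TV}(P_{\pi_{k,+}},P_{\pi_{k,-}})=o(1)$.*

*Then every estimator satisfies $\max_\omega R(\hat F;\pi_\omega,F_\omega)\ge\varepsilon^2/4$.*

*Proof.* Let $K$ be the class of the queried test document. For fixed $\omega$, conditional expectation given $X$ is an orthogonal projection. By (a) and (b),
$$\|g_{\pi_\omega,F_\omega}-\varepsilon\omega_K\|\le\|F_\omega(\theta)-\varepsilon\omega_K\|+\varepsilon\|\omega_{\hat K}-\omega_K\|=o(\varepsilon).\tag{9}$$

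Now draw $\omega$ uniformly. Reveal the keys, the queried indices, the classes of all documents, and all signs except $\omega_K$. Given this information, $\omega_K$ is still uniform. Let $V$ be the total variation distance between the two conditional laws of the data, including the test context. The expected number of labeled documents in class $K$ is $n/M$.

Under (c1), we may also reveal every $\theta$. Only the labels in class $K$ then differ, with means at most $2\varepsilon$ apart. Pinsker's and Jensen's inequalities give
$$\mathbb EV\le\sqrt{n\varepsilon^2/(M\sigma^2)}=o(1).$$

Under (c2), class $K$ contains a labeled document with probability at most $n/M$. Otherwise the two laws differ only through at most $(n+1)I$ independent unlabeled documents of that class. Again $\mathbb EV=o(1)$.

In either case, the sign of $\hat F$ differs from $\omega_K$ with probability at least $1/2-o(1)$. Thus $\mathbb E(\hat F-\varepsilon\omega_K)^2\ge(1/2-o(1))\varepsilon^2$. The triangle inequality and (9) finish the proof. ∎

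### C.3 Step 2: The product design

Choose $\varepsilon$ as follows.

- If $t<t_c$, fix $\zeta>0$, put $\varepsilon^2=n^{-1+\tau-\zeta}$, and set $u=\infty$.
- If $t>t_c$, fix a finite $u>E_2$ and put $\varepsilon=e^{-u\ell}$.

Use the $(2L^2\delta_0,\,L^2\varepsilon)$-grid on $\Theta_0$. By Lemma 1, it has $M=n^{S(t,u)+o(1)}$ cells, all of equal $U$-measure. In the first case $S(t,u)=\tau$, and in the second $S(t,u)>1$. In both cases $n\varepsilon^2=o(M)$.

Let $\pi_{k,+}=\pi_{k,-}$ be $U$ conditioned on cell $k$. Then $\pi_\omega=U$, and (c1) holds.

For a cut coordinate $j\le J_0$, let $\mathrm{dist}_j(\theta)$ be the distance from $\theta_j$ to the nearest endpoint of a grid interval. Let $k(\theta)$ be the cell containing $\theta$. On $\Theta_0$, define
$$f(\theta)=\min\Big\{1,\ L^2\min_{j\le J_0}\frac{\mathrm{dist}_j(\theta)}{h_j}\Big\},\qquad F_\omega(\theta)=\varepsilon\,\omega_{k(\theta)}f(\theta),$$
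with $f=1$ if $J_0=0$.

*The targets are Lipschitz.* Since $h_j\ge L^2\varepsilon/w_j$, we have $\varepsilon|f(\theta)-f(\theta')|\le\|\theta-\theta'\|_w$. This handles points in the same cell. If the cells differ, some cut coordinate satisfies $\mathrm{dist}_j(\theta)+\mathrm{dist}_j(\theta')\le|\theta_j-\theta'_j|$. Then $\varepsilon(f(\theta)+f(\theta'))\le\|\theta-\theta'\|_w$. So $F_\omega$ extends to an element of $\mathcal F$, and (a) holds.

*The cells can be decoded.* Intervals in cut coordinates have length at least $h_j/2$, so $U(f<1)\le4J_0/L^2=o(1)$. If $f(\theta)=1$, then $\mathrm{dist}_j(\theta)\ge h_j/L^2>\delta_0$ for every $j\le J_0$. By (2), the first $J_0$ empirical coefficients then identify the cell with probability at least $1-n^{-2}$. This proves (b).

Lemma 8 gives $R_2\ge\varepsilon^2/4$. Letting $\zeta\downarrow0$ or $u\downarrow E_2$ proves Theorem 2 for $R_2$.

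### C.4 Step 3: Unknown designs

In this step $t_c<t<1$, so $\tau>1$.

**A packing in two metrics.** Fix $u>1$ and put $\varepsilon=e^{-u\ell}$. Consider points of $\Theta_0$ with first coordinate zero. Call two such points *close* if
$$\max_{2\le j\le J}|\phi_j-\phi'_j|\le2\delta_0\qquad\text{or}\qquad\|\phi-\phi'\|_w\le2\varepsilon .$$
Under the product uniform law on the coordinates $j\ge2$, the points close to a given point have measure at most
$$\prod_{j=2}^J\min\Big\{1,\frac{2\delta_0}{r_j}\Big\}+\prod_{j\ge2}\min\Big\{1,\frac{2\varepsilon}{w_jr_j}\Big\}=n^{-\tau+o(1)}+n^{-u^{1+1/\alpha}+o(1)} .$$
Here we used Lemma 1. Omitting $j=1$ costs only $e^{O(\ell)}=n^{o(1)}$, and the factors with $j>J$ equal one.

Both exponents are below $-1$. Greedy selection therefore gives points $\phi_1,\dots,\phi_M$, no two of them close, with $n=o(M)$.

Suppose $\theta$ agrees with $\phi_k$ outside the first coordinate. By (2), with probability at least $1-n^{-2}$, the index $k$ is the unique one satisfying
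$$\max_{2\le j\le J}|\hat\theta_j-\phi_{k,j}|\le\delta_0.$$
This gives (b), with $f=1$, for both constructions below.

**Signs in the target.** Let $\pi_{k,\pm}$ be the point mass at $\phi_k$, and set $F_\omega(\phi_k)=\varepsilon\omega_k$. These values are 1-Lipschitz, because the points are more than $2\varepsilon$ apart in $\|\cdot\|_w$. Conditions (a) and (c1) hold. Applying Lemma 8 and letting $u\downarrow1$ gives
$$R_1\ge\rho_n^{1+o(1)}.\tag{10}$$

**Signs in the design.** Put
$$Q=\min\{m+1,\lceil3\log(nI)\rceil\},\qquad h=\frac{r_1}{5\sqrt{mQ}},\qquad x_i=(2i-Q)h\quad(0\le i\le Q).$$
Since $Q\le2m$, every $x_i$ lies in $[-r_1,r_1]$. Let $\phi_k[x]$ denote $\phi_k$ with its first coordinate replaced by $x$. Define the probability measures
$$\pi_{k,\pm}=2^{1-Q}\sum_{i:\,(-1)^i=\pm1}\binom Qi\,\delta_{\phi_k[x_i]} .$$

Let $F$ depend only on $\theta_1$. It takes the value $(-1)^iw_1h$ at $x_i$, is linear between these points, and is constant outside their range. Then $F\in\mathcal F$. Condition (a) holds with $F_\omega=F$ and with $w_1h$ in place of $\varepsilon$.

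The difference of the two document laws is a $Q$th finite difference with step $2h$:
$$\mathrm{TV}(P_{\pi_{k,+}},P_{\pi_{k,-}})=2^{-Q}\Big\|\sum_{i=0}^Q(-1)^i\binom QiP_{\phi_k[x_i]}\Big\|_{L^1}.$$
If $Q=m+1$, this vanishes, because $P_{\phi_k[x]}$ is a polynomial of degree at most $m$ in $x$.

Otherwise $Q\ge3\log(nI)$. Up to sign, the finite difference is $(2h)^Q$ times an average of $Q$th derivatives at points of $\Theta_0$. Lemma 2 gives
$$\mathrm{TV}(P_{\pi_{k,+}},P_{\pi_{k,-}})\le\big(h\sqrt{2emQ}\big)^Q\le2^{-Q}\le(nI)^{-2}.$$
Thus (c2) holds in both cases. Since $Q=O(D)$, Lemma 8 yields
$$R_1\ge\frac{w_1^2h^2}4\ge\frac c{m\min\{m,\log(nI)\}}\tag{11}$$
for a constant $c>0$. This bound holds even if the learner is told the target $F$.

### C.5 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Step 2 proves the bounds on $R_2$. Since $R_1\ge R_2$, it also proves the bounds on $R_1$ for $t<t_c$ and for $t\ge1$. For $t_c<t<1$, combine (8), (10) and (11). ∎

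*Proof of Corollary 3.* For the upper bound, choose lengths that attain at least half of the supremum. Every subsequence has a further subsequence along which $t$ exists. If $t<t_c$, the risk is polynomially small, and hence smaller than every power of $\rho_n$. If $t\ge t_c$, apply Theorem 1 and note that $E_1$ is nondecreasing in $t$.

For the lower bound, apply Theorem 2 with $m=\lceil\rho_n^{-t}\rceil$ and let $t\downarrow t_c$. ∎
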